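\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\mr}{\mathbb{R}}
\newcommand{\mz}{\mathbb{Z}}
\newcommand{\me}{\mathbb{E}}
\newcommand{\ce}{\mathcal{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\title{Sharp Bounds for Rademacher Processes\\ via Information Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract:}
We consider Rademacher processes with $n$ signs whose coefficients depend
nonlinearly on a parameter in the $\ell_1$-ball of radius $M$ in $\mr^l$.
Under a Euclidean contraction condition with constant $A$, Lederer bounded the
expected supremum by a multiple of $\sqrt{n\log l}\,\log n\,AM$. Gaussian
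comparison removes the factor $\log n$ and gives the constant $\sqrt\pi$. We
show that the worst case is $(1+o(1))\sqrt{2n\log l}\,AM$ when $l\to\infty$ and
$\log l=o(n)$, and we prove an equally sharp local version. We then drop the
contraction condition and bound an arbitrary Rademacher process by the
cumulative risk of estimating its coefficients from i.i.d.\ samples. Under the
sampling condition behind Maurey's empirical method, this replaces $\log n$ by
$\sqrt{\log n}$, and the resulting bound has the optimal order for all $n$
and $l$.
\end{abstract}

\section{Introduction}

Let $\epsilon_1,\dots,\epsilon_n$ be independent Rademacher variables,
$x_1,\dots,x_n$ fixed covariables and $\phi_\theta$ real functions. Our subject
is the expected supremum of
\[
  X_\theta:=\sum_{i=1}^n\epsilon_i\phi_\theta(x_i),\qquad
  \theta\in\Theta:=\{\theta\in\mr^l:\|\theta\|_1\le M\}.
\]
Write $\Phi(\theta):=(\phi_\theta(x_i))_{i\le n}$ and
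$d(\theta,\theta'):=\|\Phi(\theta)-\Phi(\theta')\|_2$. The main theorem of
Lederer \cite[Theorem~1.1]{Lederer} says that the contraction condition
\begin{equation}\label{eq.contraction}
  d(\theta,\theta')\le\sqrt n\,A\,\|\theta-\theta'\|_2
  \qquad\forall\,\theta,\theta'\in\Theta
\end{equation}
implies, for every $\theta_0\in\Theta$,
\begin{equation}\label{eq.lederer}
  \me\sup_{\theta\in\Theta}|X_\theta|
  \le\me|X_{\theta_0}|+K\sqrt{n\log(l+1)}\,\log(n+1)\,AM .
\end{equation}
The proof inserts covering numbers obtained by Maurey's empirical method
(see \cite{Carl}) into Dudley's integral.

Under \eqref{eq.contraction}, the factor $\log(n+1)$ is known to be
superfluous. Van de Geer \cite[Section~5]{vdG} removes it by Talagrand's
comparison theorem. The best explicit bound we know comes from replacing the
signs by Gaussian variables, at the price of a factor $\sqrt{\pi/2}$, and
applying the Sudakov--Fernique inequality (see \cite{LT,BLM}):
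\begin{equation}\label{eq.known}
  \me\sup_{\theta\in\Theta}X_\theta\le\sqrt{\pi n\log(2l)}\,AM .
\end{equation}
This route has two limitations. First, the factor $\sqrt{\pi/2}$ cannot be
avoided for general index sets, as the identity map on $[-1,1]^n$ shows.
Second, it needs a Hilbertian norm on the right of \eqref{eq.contraction}.
Indeed, Zhang and Zhao \cite{ZZ} showed that the underlying bound on
Talagrand's functional of a convex hull fails in $L_p$ for $p>2$. We address
both limitations.

Our tool is chaining along a family of observations of the maximizer, in which
each link is charged the information it carries about the signs. Chaining with
mutual information goes back to \cite{AAV}; see also \cite{ZTL,Liu}. In the
second part, we use a version whose links are martingale differences, and we
observe the large coordinates of the maximizer. In the third part, we observe
the coefficient vector in Gaussian noise, as in \cite{Zadik}. We then control
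all scales at once by an entropy argument from multilevel coding \cite{PET,YZ}.

\paragraph{Notation:}
We write $\epsilon:=(\epsilon_1,\dots,\epsilon_n)$, so that
$X_\theta=\langle\epsilon,\Phi(\theta)\rangle$. Every map $\Phi$ into $\mr^n$
arises from some function class (take $x_i=i$). The constants $A$ and $M$ are
positive, and $K,c>0$ are universal constants that may change from line to
line. Shannon entropy $H$ and mutual information $I$ use natural logarithms.
The standard basis of $\mr^l$ is $e_1,\dots,e_l$. For integers $1\le k\le l$,
\[
  \Theta_k:=\{\theta\in\Theta:\|\theta\|_2\le M/\sqrt k\},
  \qquad\text{so that }\Theta_1=\Theta .
\]
Finally, $\mu(p):=\me\max_{j\le p}|g_j|$ for independent standard Gaussian
$g_j$. Recall that $\mu(p)\sim\sqrt{2\log p}$.

\paragraph{Main Results:}
In Section~\ref{sec.sharp}, we determine the asymptotic worst case under the
original assumption.

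\begin{theorem}\label{thm.sharp}
If \eqref{eq.contraction} holds, then for all $1\le k\le l$
\begin{equation}\label{eq.upper}
  \me\sup_{\theta\in\Theta_k}|X_\theta-X_0|
  \le\sqrt n\,AM\,\sqrt{2\log\frac lk+\log\log\frac{3l}k+K}.
\end{equation}
Conversely, for all $n$ and $k\le l$ there is a map $\Phi$ satisfying
\eqref{eq.contraction} and $\Phi(0)=0$ such that
\begin{equation}\label{eq.lower}
  \me\sup_{\theta\in\Theta_k}X_\theta\ge\sqrt n\,AM\,
  \frac{\mu(\lfloor l/k\rfloor)}{1+2\sqrt{k\log(3l/k)/n}} .
\end{equation}
In particular, if $l/k\to\infty$ and $k\log(l/k)=o(n)$, the largest possible
value of the left side of \eqref{eq.upper} is
$(1+o(1))\sqrt{2n\log(l/k)}\,AM$.
\end{theorem}

Since $\me|X_0|\le\me|X_{\theta_0}|+\sqrt nAM$, the case $k=1$ replaces
$K\log(n+1)$ in \eqref{eq.lederer}, and $\sqrt\pi$ in \eqref{eq.known}, by the
optimal $\sqrt2+o(1)$. The $o(1)$ in this upper bound is uniform in $n$ as
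$l\to\infty$.

The second theorem, proved in Section~\ref{sec.sampling}, needs neither a
contraction condition nor any structure on the index set.

\begin{theorem}\label{thm.sampling}
Let $T$ be a nonempty set, $\Phi:T\to\mr^n$ a map and
$X_\theta=\langle\epsilon,\Phi(\theta)\rangle$. For each $\theta\in T$, let
$Q_\theta$ be a distribution on a fixed set $\mathcal A$ with $N\ge2$ elements.
Let $\Psi_m:\mathcal A^m\to\mr^n$, $m\ge0$, be any maps ($\Psi_0$ is a
constant), and put
\[
  R:=\sup_{\theta\in T}\ \sum_{0\le m<n/\log N}
  \me_\theta\|\Phi(\theta)-\Psi_m(Y_1,\dots,Y_m)\|_2^2,
\]
where the $Y_i$ are i.i.d.\ with law $Q_\theta$ under $\me_\theta$. Then
\[
  \me\sup_{\theta\in T}X_\theta\le4\sqrt{R\log N}.
\]
\end{theorem}

If the $m$-th risk is at most $\rho_m$ for all $\theta$, Dudley's integral
gives $\sqrt{\log N}$ times the $\ell_1$-norm of the sequence
$(\sqrt{2^j\rho_{2^j}})_j$. For non-increasing risks,
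Theorem~\ref{thm.sampling} gives the $\ell_2$-norm instead. Moreover, the
supremum over $\theta$ stands outside the sum. This is why the theorem also
recovers the order of \eqref{eq.known}; see Example~\ref{ex.erasure}.

In Maurey's method, one uses the distribution
\begin{equation}\label{eq.maureylaw}
  Q_\theta\big(M\sign(\theta_j)e_j\big):=\frac{|\theta_j|}M
  \quad(\theta_j\ne0),\qquad
  Q_\theta(0):=1-\frac{\|\theta\|_1}M ,
\end{equation}
whose mean is $\theta$. Put $\bar Y_m:=\frac1m\sum_{i\le m}Y_i$ and
$\bar Y_0:=0$. The proof of \eqref{eq.lederer} needs \eqref{eq.contraction}
only through its consequence
\begin{equation}\label{eq.maurey}
  \me_\theta\,d(\bar Y_m,\theta)^2\le\frac{nA^2M^2}{\max\{m,1\}}
  \qquad\forall\,\theta\in\Theta,\ m\ge0 .
\end{equation}
This weaker condition also covers contractions with respect to any norm of
type~2 (Example~\ref{ex.type}). In Section~\ref{sec.maurey}, we find the exact
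order of the bound that it implies.

\begin{theorem}\label{thm.maurey}
Let $L:=\log(2l+1)$ and
$\Gamma:=\min\big\{n,\ L\log(e+\min\{l,n/L\})\big\}$.
If \eqref{eq.maurey} holds, then
\[
  \me\sup_{\theta\in\Theta}|X_\theta-X_0|\le K\sqrt{n\Gamma}\,AM .
\]
Conversely, for all $n$ and $l$ there is a map $\Phi$ satisfying
\eqref{eq.maurey} for which the left side is at least $c\sqrt{n\Gamma}\,AM$.
\end{theorem}

Thus, under \eqref{eq.maurey} alone, the factor $\log(n+1)$ in
\eqref{eq.lederer} improves to its square root, and in general no further. The
closest earlier saving of this kind that we know is due to Burstein, Iosevich
and Krause \cite{BIK}. In their work on restricted isometries, a single
relative entropy potential pays for all scales. Their argument corrects linear
predictions by mirror descent, whereas Theorem~\ref{thm.sampling} involves no
linearity or convexity. Our lower bound adapts the product construction
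of~\cite{ZZ}.

In the proofs of Theorems~\ref{thm.sharp} and~\ref{thm.maurey}, we rescale so
that $M=1$ and $\sqrt nA=1$.

\section{Information Bounds}

We first prove a chaining inequality with an explicit constant. We then apply
it to a suitable encoding of the $\ell_1$-ball.

\subsection{Chaining along a Filtration}

\begin{lemma}\label{lem.chain}
Let $V$ be a bounded random vector in $\mr^n$, defined on the same space as
$\epsilon$. Let $(U_s)_{s>0}$ be random elements such that $U_s$ is a function
of $U_{s'}$ whenever $s'<s$. If
\[
  \mathcal I:=\int_0^\infty I(\epsilon;U_s)\,ds
  \qquad\text{and}\qquad
  \mathcal D:=\int_0^\infty\me\|V-\me[V|U_s]\|_2^2\,\frac{ds}{s^2}
\]
are finite, then $\me\langle\epsilon,V\rangle\le\sqrt{2\,\mathcal I\mathcal D}$.
\end{lemma}

\begin{proof}
We work in the Hilbert space of square integrable random vectors, with norm
$\|\cdot\|$. Let $P_s$ be the orthogonal projection $\me[\,\cdot\,|U_s]$.

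Let $\nu$ be a distribution on $\{-1,1\}^n$ with mean $a$ and with relative
entropy $\mathrm{KL}(\nu)$ with respect to the uniform distribution. The
variational formula for relative entropy gives
\[
  \|a\|_2^2\le\mathrm{KL}(\nu)+\log\me e^{\langle a,\epsilon\rangle}
  \le\mathrm{KL}(\nu)+\tfrac12\|a\|_2^2 .
\]
Applying this to the law of $\epsilon$ given $U_s$ and averaging, we get
$\|P_s\epsilon\|^2\le2I(\epsilon;U_s)$.

By monotonicity and the finiteness of the two integrals, $P_s\epsilon\to0$ as
$s\to\infty$ and $P_sV\to V$ as $s\to0$. Fix $\lambda>1$, and put
$s_i:=\lambda^{-i}$ and $\Delta_i:=P_{s_i}-P_{s_{i-1}}$ for $i\in\mz$. The
$\Delta_i$ are mutually orthogonal projections, so
\[
  \me\langle\epsilon,V\rangle
  =\sum_{i\in\mz}\me\langle\Delta_i\epsilon,\Delta_iV\rangle .
\]
The range of $\Delta_i$ lies in the range of $P_s$ if $s_i\ge s$, and it is
orthogonal to that range if $s_{i-1}\le s$. Hence
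\begin{align*}
  \sum_is_i\|\Delta_i\epsilon\|^2
  &=\int_0^\infty\sum_{i:\,s_i\ge s}\|\Delta_i\epsilon\|^2\,ds\le2\mathcal I,\\
  \sum_i\frac{\|\Delta_iV\|^2}{s_{i-1}}
  &=\int_0^\infty\sum_{i:\,s_{i-1}\le s}\|\Delta_iV\|^2\,\frac{ds}{s^2}
  \le\mathcal D .
\end{align*}
The Cauchy--Schwarz inequality yields
$\me\langle\epsilon,V\rangle\le\sqrt{2\lambda\mathcal I\mathcal D}$. Now let
$\lambda\downarrow1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.sharp}}\label{sec.sharp}

We disclose a coordinate $\theta_j$ of the maximizer when $s$ falls below
$|\theta_j|$. It then contributes about $|\theta_j|\log(l/k)$ to $\mathcal I$
and about $|\theta_j|$ to $\mathcal D$. Both totals are therefore governed by
the $\ell_1$-norm, however many scales occur.

\begin{proof}[Proof of Theorem~\ref{thm.sharp}]
For the upper bound, we may assume $\Phi(0)=0$. Choose $\theta\in\Theta_k$ and
$\sigma\in\{-1,1\}$ as functions of $\epsilon$ such that
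$V:=\sigma\Phi(\theta)$ satisfies
$\langle\epsilon,V\rangle=\sup_{\theta'\in\Theta_k}|X_{\theta'}|$. Set
\[
  \delta:=\Big(\log\frac{3l}k\Big)^{-1/2}<1,\qquad
  \tau^2:=2\log\frac l{\delta k}+4=2\log\frac lk+\log\log\frac{3l}k+4 .
\]
Note that $4\le\tau^2\le4\delta^{-2}$.

\emph{The observations.}
If $\theta_j\ne0$, let $r_j$ be the largest point of the grid
$\mathcal R:=\{(1+\delta)^{-i}:i=0,1,\dots\}$ that does not exceed
$|\theta_j|$, and write $|\theta_j|=r_j(1+\delta u_j)$ with $u_j\in[0,1)$. If
$\theta_j=0$, put $r_j:=0$. Call $j$ active at level $s$ if $r_j\ge s$. For
active $j$, put $b:=\lfloor\log_2(r_j/s)\rfloor$ and
\[
  U_{s,j}:=\big(\sigma,\ \sign\theta_j,\ r_j,\ \lfloor2^bu_j\rfloor\big),\qquad
  \theta^s_j:=\sign(\theta_j)\,r_j\big(1+\delta2^{-b}\lfloor2^bu_j\rfloor\big).
\]
For inactive $j$, put $U_{s,j}:=*$ and $\theta^s_j:=0$. Raising $s$ only
deletes binary digits of $u_j$ or deactivates $j$. So
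$U_s:=(U_{s,j})_{j\le l}$ is a function of $U_{s'}$ for $s'<s$.

\emph{The bound for $\mathcal D$.}
We have $\theta^s\in\Theta_k$, since $|\theta_j^s|\le|\theta_j|$. The vector
$\sigma\Phi(\theta^s)$ is a function of $U_s$: either some coordinate is active
and discloses $\sigma$, or the vector is zero. By \eqref{eq.contraction},
\[
  \me\|V-\me[V|U_s]\|_2^2\le\me\|\theta-\theta^s\|_2^2 .
\]
For active $j$, we have
$|\theta_j-\theta_j^s|\le\delta r_j2^{-b}\le2\delta s$. Integrating separately
over $s\le r_j$ and $s>r_j$ gives
\begin{equation}\label{eq.D}
  \mathcal D\le\me\sum_{j:\,\theta_j\ne0}
  \Big(4\delta^2r_j+\frac{\theta_j^2}{r_j}\Big).
\end{equation}

\emph{The bound for $\mathcal I$.}
For a finite-valued $U$ and positive weights $w$, Gibbs' inequality reads
$H(U)\le\me\log(1/w(U))+\log\sum_uw(u)$. We apply it to $U_{s,j}$. Give the
symbol $*$ the weight $1$, and give each symbol with grid point $r\ge s$ the
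weight
\[
  \frac{\delta k}l\,e^{-ks}\,\frac{s^2}{r^2}.
\]
There are at most $4r/s$ symbols with grid point $r$, and
$\sum_{r\in\mathcal R,\,r\ge s}s/r\le(1+\delta)/\delta\le2/\delta$. So the
total weight is at most $1+8ke^{-ks}/l$. It follows that
\[
  I(\epsilon;U_s)\le\sum_{j=1}^lH(U_{s,j})
  \le8ke^{-ks}+\me\sum_{j:\,r_j\ge s}
  \Big(\log\frac l{\delta k}+ks+2\log\frac{r_j}s\Big).
\]
We integrate over $s$ and use $k\sum_jr_j^2\le k\|\theta\|_2^2\le1$:
\begin{equation}\label{eq.I}
  \mathcal I\le8+\me\sum_j\Big(\frac{\tau^2}2r_j+\frac k2r_j^2\Big)
  \le9+\frac{\tau^2}2\,\me\sum_jr_j .
\end{equation}

\emph{Combining the bounds.}
For $\theta_j\neq0$,
\[
  r_j+\frac{\theta_j^2}{r_j}
  =2|\theta_j|+\frac{(|\theta_j|-r_j)^2}{r_j}\le2|\theta_j|+\delta^2r_j .
\]
Since $\sum_jr_j\le\|\theta\|_1\le1$, Lemma~\ref{lem.chain}, \eqref{eq.D} and
\eqref{eq.I} give
\[
  \me\langle\epsilon,V\rangle\le\frac{\mathcal I}\tau+\frac{\tau\mathcal D}2
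  \le\frac9\tau+\frac\tau2\,(2+5\delta^2)\le\tau+\frac{19}\tau .
\]
As $\tau\ge2$, the square of the right side is at most $\tau^2+129$. This
proves \eqref{eq.upper}.

\emph{The lower bound.}
Fix $k$ disjoint blocks of $p:=\lfloor l/k\rfloor$ coordinates. Let
$S\subset\Theta_k$ consist of $0$ and of all vectors that have exactly one
entry $\pm1/k$ in each block and vanish elsewhere. Then $|S|\le(3p)^k$. Let $G$
be an $n\times l$ matrix with independent $N(0,1/n)$ entries, and put
\[
  \Lambda(G):=\max_{\theta\ne\theta'\in S}
  \frac{\|G(\theta-\theta')\|_2}{\|\theta-\theta'\|_2},\qquad
  F(G):=\me_\epsilon\max_{\theta\in S}\langle\epsilon,G\theta\rangle .
\]
Each ratio in $\Lambda$ has mean at most $1$. By Gaussian concentration
\cite{BLM}, it is sub-Gaussian around its mean with variance factor $1/n$.
Hence
\[
  \me\Lambda\le1+\sqrt{2\log(|S|^2)/n}\le1+2\sqrt{k\log(3l/k)/n}.
\]
For fixed $\epsilon$, the vector $G^T\epsilon$ is standard Gaussian in $\mr^l$,
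so $\me F=\mu(p)$. Thus some realization satisfies $\Lambda(G)>0$ and
$F(G)/\Lambda(G)\ge\mu(p)/\me\Lambda$. The map
$\theta\mapsto G\theta/\Lambda(G)$ is $1$-Lipschitz on $S$. By Kirszbraun's
theorem \cite{Kirszbraun}, it extends to a map $\Phi:\mr^l\to\mr^n$ that is
$1$-Lipschitz for the Euclidean norms. This proves \eqref{eq.lower}.
\end{proof}

\section{The Sampling Bound}

Using the samples themselves as observations in Lemma~\ref{lem.chain}, at a
cost of $\log N$ each, would only reproduce Dudley's bound. We therefore chain
along Gaussian observations and use the samples to estimate how informative
these are.

\subsection{Gaussian Observations and Exchangeable Samples}

We adopt the setting of Theorem~\ref{thm.sampling}. Fix any map
$\theta:\{-1,1\}^n\to T$ and put $V:=\Phi(\theta(\epsilon))$. Given $\epsilon$,
let $Y_1,Y_2,\dots$ be i.i.d.\ with law $Q_{\theta(\epsilon)}$. Write
\[
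  Y^m:=(Y_1,\dots,Y_m),\qquad\rho_m:=\me\|V-\Psi_m(Y^m)\|_2^2 .
\]
Let $B$ be a standard Brownian motion in $\mr^n$, independent of all these
variables, and let $W_t$ denote the path $(uV+B_u)_{0\le u\le t}$. For a
finite-valued function $U$ of the samples, put
\[
  \ce(t):=\me\|V-\me[V|W_t]\|_2^2,\qquad
  \ce_U(t):=\me\|V-\me[V|W_t,U]\|_2^2 .
\]
The function $\ce$ is non-increasing, and $\ce_U\le\ce$. The estimator
$V+B_t/t$ shows that $\ce(t)\le n/t$. The I-MMSE formula of Guo, Shamai and
Verd\'u \cite{GSV} states that
\begin{equation}\label{eq.immse}
  I(V;W_t)=\frac12\int_0^t\ce(u)\,du,\qquad
  I(V;W_t\,|\,U)=\frac12\int_0^t\ce_U(u)\,du .
\end{equation}
The second identity is the first one applied to the conditional laws of $V$.

The area under the curve $r\mapsto\ce(r^2)$ was related to Gaussian suprema by
Zadik \cite{Zadik}. Upper bounds in terms of this area appear in
\cite{SubG,IntMMSE}, and we claim no novelty for the next lemma.

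\begin{lemma}\label{lem.area}
We have $\me\langle\epsilon,V\rangle\le\sqrt2\int_0^\infty\ce(r^2)\,dr$.
\end{lemma}

\begin{proof}
The integral is finite because $\ce(t)\le\min\{\ce(0),n/t\}$. Apply
Lemma~\ref{lem.chain} with $U_s:=W_{1/s^2}$. The substitution $r=1/s$ gives
$\mathcal D=\int_0^\infty\ce(r^2)\,dr$. Since $I(\epsilon;W_t)=I(V;W_t)$,
\eqref{eq.immse} and Fubini's theorem give
$\mathcal I=\frac12\int_0^\infty\ce(u)u^{-1/2}\,du=\mathcal D$.
\end{proof}

The key step is the following lemma. The telescoping of normalized entropies in
its proof comes from the converse theorems for priority encoding and multilevel
diversity coding \cite{PET,YZ}, which rest on Han's inequality \cite{Han}.

\begin{lemma}\label{lem.budget}
For all $\eta>0$ and all integers $m_0\ge1$,
\[
  \int_0^{\eta m_0}\ce(r^2)\,dr\le\frac{\log N}\eta+\eta\sum_{m=0}^{m_0-1}\rho_m .
\]
\end{lemma}

\begin{proof}
For $m\ge1$, put $h_m(t):=\frac1mH(Y^m|W_t)\in[0,\log N]$. The samples are
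exchangeable given $W_t$, so
\[
  H(Y_{m+1}|Y^m,W_t)\le H(Y_{m+1}|Y_2,\dots,Y_m,W_t)=H(Y_m|Y^{m-1},W_t).
\]
By the chain rule, $h_m(t)$ is the average of the first $m$ terms of this
non-increasing sequence. Hence $h_{m+1}(t)\le h_m(t)$.

Given $V$, the variables $Y^m$ and $W_t$ are independent. By \eqref{eq.immse},
\[
  H(Y^m)-mh_m(t)=I(Y^m;W_t)=I(V;W_t)-I(V;W_t|Y^m)
  =\frac12\int_0^t(\ce-\ce_{Y^m})(u)\,du .
\]
Put $t_m:=(\eta m)^2$. Using $\ce_{Y^m}\le\ce$ and then $\ce_{Y^m}\le\rho_m$, we
obtain
\begin{align*}
  h_m(t_m)-h_{m+1}(t_{m+1})&\ge h_m(t_m)-h_m(t_{m+1})\\
  &=\int_{\eta m}^{\eta(m+1)}\frac rm\,(\ce-\ce_{Y^m})(r^2)\,dr\\
  &\ge\eta\int_{\eta m}^{\eta(m+1)}\ce(r^2)\,dr-\eta^2\rho_m .
\end{align*}
Summed over $1\le m<m_0$, the left side telescopes to at most $\log N$. Divide
by $\eta$ and add the inequality $\int_0^\eta\ce(r^2)\,dr\le\eta\rho_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.sampling} and an Example}
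\label{sec.sampling}

\begin{proof}[Proof of Theorem~\ref{thm.sampling}]
Assume $R<\infty$ and take $m_0:=\lceil n/\log N\rceil$. Conditioning on
$\epsilon$ shows that $\sum_{m<m_0}\rho_m\le R$. Moreover,
\[
  \int_{\eta m_0}^\infty\ce(r^2)\,dr\le\frac n{\eta m_0}\le\frac{\log N}\eta .
\]
Lemmas~\ref{lem.area} and~\ref{lem.budget} now give
\[
  \me\langle\epsilon,V\rangle
  \le\sqrt2\,\inf_{\eta>0}\Big(\frac{2\log N}\eta+\eta R\Big)=4\sqrt{R\log N}.
\]
The supremum of the left side over all maps $\theta(\cdot)$ is
$\me\sup_{\theta\in T}X_\theta$.
\end{proof}

The freedom to choose the samples and the estimators can make $R$ bounded.

\begin{example}\label{ex.erasure}\normalfont
Assume \eqref{eq.contraction} with $M=\sqrt nA=1$, and let $l\ge n$. Round the
entries of $\theta$ towards zero to multiples of $1/l$. The result
$\tilde\theta$ satisfies $\|\theta-\tilde\theta\|_2^2\le1/l$. Let a sample be
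the pair $(j,\tilde\theta_j)$ with probability $|\tilde\theta_j|$, and a blank
with the remaining probability, so that $N=2l^2+1$. Let $\hat\theta^m$ retain
the entries seen in the first $m$ samples and vanish elsewhere. Then
\[
  \sum_{m\ge0}\me_\theta\|\tilde\theta-\hat\theta^m\|_2^2
  =\sum_{j:\,\tilde\theta_j\ne0}\tilde\theta_j^2
  \sum_{m\ge0}(1-|\tilde\theta_j|)^m=\|\tilde\theta\|_1\le1 .
\]
The sum defining $R$ has at most $l$ terms, so $\Psi_m:=\Phi(\hat\theta^m)$
gives $R\le4$. Theorem~\ref{thm.sampling} thus yields the order of
\eqref{eq.known} without a comparison theorem.
\end{example}

\subsection{Proof of Theorem~\ref{thm.maurey} and an Example}\label{sec.maurey}

We begin with the construction for the lower bound. As in \cite{ZZ}, the
coordinates are indexed by a product set, and each marginal of $\theta$ carries
a packing at its own scale. We choose the seminorm so that \eqref{eq.maurey}
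holds with a constant independent of the number of scales.

\begin{lemma}\label{lem.construction}
Let $M=\sqrt nA=1$, and let $J,b\ge1$ be integers with $64^{bJ}\le l$ and
$4^{J-1}b\le n$. Then there is a map $\Phi$ satisfying \eqref{eq.maurey} such
that $\sup_{\theta\in\Theta}X_\theta\ge J\sqrt b/48$ for every $\epsilon$.
\end{lemma}

\begin{proof}
\emph{A seminorm.}
Put $q:=16^b$, $[q]:=\{1,\dots,q\}$ and $m_j:=4^{j-1}$. Label $m_Jq^J\le l$ of
the coordinates by the words $(u,y_1,\dots,y_J)\in\mz_{m_J}\times[q]^J$, and
ignore the others. For $z\in\mr^l$, $j\le J$, $v\in\mz_{m_j}$ and $y\in[q]$,
let $\pi_jz(v,y)$ be the sum of the entries of $z$ over the words with
$u\equiv v\pmod{m_j}$ and $y_j=y$. Define
\[
  |z|_j:=\frac1{\sqrt{m_j}}\sum_{v\in\mz_{m_j}}\max_{y\in[q]}|\pi_jz(v,y)|,
  \qquad\|z\|_*:=\max_{j\le J}|z|_j .
\]
Then $|z|_j\le\|z\|_1/\sqrt{m_j}$, and $|z|_j\le\|\pi_jz\|_2$ by the
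Cauchy--Schwarz inequality.

Fix $\theta\in\Theta$ and $m\ge1$, and put $Z_j:=|\bar Y_m-\theta|_j$. Since
$\|\pi_jY_i\|_2\le1$, we have $\me_\theta Z_j\le m^{-1/2}$. Changing one sample
changes $Z_j$ by at most $2/(m\sqrt{m_j})$. The Efron--Stein inequality
\cite{BLM} therefore gives $\Var Z_j\le2/(mm_j)$. Consequently,
\begin{equation}\label{eq.star}
  \big(\me_\theta\|\bar Y_m-\theta\|_*^2\big)^{1/2}
  \le\max_j\me_\theta Z_j+\Big(\sum_j\Var Z_j\Big)^{1/2}\le\frac3{\sqrt m}.
\end{equation}

\emph{A packing at each scale.}
Let $\mathcal C_j$ be a maximal set of maps $\mz_{m_j}\to[q]$ any two of which
differ in at least $m_j/2$ places. At most $2^{m_j}q^{m_j/2}$ maps differ from
a given one in fewer places, so
$|\mathcal C_j|\ge(\sqrt q/2)^{m_j}\ge2^{bm_j}$. For
$a=(a_1,\dots,a_J)\in\prod_j\mathcal C_j$, let $\theta^a\in\Theta$ put mass
$1/m_J$ on each word
\[
  \big(u,\ a_1(u\bmod m_1),\dots,a_J(u\bmod m_J)\big),\qquad u\in\mz_{m_J}.
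\]
Then $\pi_j\theta^a$ equals $1/m_j$ on the graph of $a_j$ and vanishes
elsewhere. With $\delta_j:=1/(4\sqrt{m_j})$, this gives
\begin{equation}\label{eq.sep}
  a_j\ne a_j'\quad\Longrightarrow\quad\|\theta^a-\theta^{a'}\|_*\ge2\delta_j .
\end{equation}
Since $bm_j\le n$, we can choose a surjection $w_j$ from $\mathcal C_j$ onto
the $2^{bm_j}$ unit vectors in $\mr^n$ whose first $bm_j$ entries are
$\pm(bm_j)^{-1/2}$.

\emph{The map.}
For $\theta\in\Theta$, let $t(\theta):=\min_a\|\theta-\theta^a\|_*$, and fix a
minimizer $a(\theta)$. Let $\beta_j(t)$ be the length of
$[\delta_{j+1},\delta_j]\cap[t,\infty)$, and set
\[
  F(\theta):=\sum_{j=1}^J\beta_j(t(\theta))\,w_j(a_j(\theta)).
\]
We claim that $\|F(\theta)-F(\theta')\|_2\le2\|\theta-\theta'\|_*$. Write
$t:=t(\theta)$ and $t':=t(\theta')$, so that $|t-t'|\le\|\theta-\theta'\|_*$.
Let $i$ be the first index with $a_i(\theta)\ne a_i(\theta')$, and let $i:=J+1$
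if there is none. The terms with $j<i$ contribute at most
$\sum_j|\beta_j(t)-\beta_j(t')|\le|t-t'|$. If $i\le J$, the remaining terms
contribute at most
\[
  (\delta_i-t)_++(\delta_i-t')_+ .
\]
If both summands are positive, this is at most $\|\theta-\theta'\|_*$ by
\eqref{eq.sep} and the triangle inequality. Otherwise it is at most $|t-t'|$.
The claim follows.

By the claim, \eqref{eq.star} and $\|\theta\|_*\le1$, the map $\Phi:=F/6$
satisfies \eqref{eq.maurey}. Given $\epsilon$, choose each $a_j$ such that
$\langle\epsilon,w_j(a_j)\rangle=\sqrt{bm_j}$. We have $t(\theta^a)=0$,
$a(\theta^a)=a$ and $\beta_j(0)=1/(8\sqrt{m_j})$. Hence
$X_{\theta^a}=J\sqrt b/48$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.maurey}]
Put $S:=\me\sup_\theta X_\theta$. By symmetry and $\me X_0=0$,
\[
  S\le\me\sup_{\theta\in\Theta}|X_\theta-X_0|\le2S .
\]
In our normalization, we must therefore compare $S$ with $\sqrt\Gamma$.

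\emph{The upper bound.}
We prove three estimates. First, $d(\theta,0)\le1$ gives $S\le\sqrt n$.

Second, use the distributions \eqref{eq.maureylaw}, with $N=2l+1$ and
$\Psi_m:=\Phi(\bar Y_m)$. By \eqref{eq.maurey}, $R\le3\log(e+n/L)$. So
Theorem~\ref{thm.sampling} gives $S\le K\sqrt{L\log(e+n/L)}$.

Third, keep these choices and fix a map $\theta(\cdot)$.
Lemma~\ref{lem.budget} with $\eta=1$ and $m_0=N^2$ gives
$\int_0^{N^2}\ce(r^2)\,dr\le3L+2$. For $t\ge1$, take $m:=\lceil t\rceil$. The
mean $\bar Y_m$ takes at most $(m+1)^N$ values, and $\ce_{\bar Y_m}\le1/m$.
Since $\ce$ is non-increasing, \eqref{eq.immse} implies
\[
  \frac t2\,\ce(t)\le I(V;W_t)\le H(\bar Y_m)+I(V;W_t|\bar Y_m)
  \le N\log(t+2)+\frac12 .
\]
Hence
\[
  \int_{N^2}^\infty\ce(r^2)\,dr
  \le3N\int_{N^2}^\infty\frac{\log(r^2+2)}{r^2}\,dr\le K .
\]
By Lemma~\ref{lem.area}, $S\le KL\le K\sqrt{L\log(e+l)}$. The three estimates
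together give $S\le K\sqrt\Gamma$.

\emph{The lower bound.}
If $l<64$, then $\Gamma\le K$, and $\Phi(\theta):=(\theta_1,0,\dots,0)$
satisfies \eqref{eq.maurey} with $S=1$. If $l\ge64$, put
$p:=\lfloor\log_{64}l\rfloor$, so that $cL\le p\le L$. For $n<L$, take $J:=1$
and $b:=\min\{n,p\}$. For $n\ge L$, take
\[
  J:=\min\big\{p,\ 1+\lfloor\log_4(n/L)\rfloor\big\},\qquad
  b:=\lfloor p/J\rfloor\ge\frac p{2J}.
\]
In both cases, the assumptions of Lemma~\ref{lem.construction} hold and
$J^2b\ge c\Gamma$.
\end{proof}

\begin{example}\label{ex.type}\normalfont
Let $\|\cdot\|$ be a norm on $\mr^l$ with $\max_j\|e_j\|\le1$ and type~2
constant $T_2$, that is,
$\me\|\sum_i\epsilon_iz_i\|^2\le T_2^2\sum_i\|z_i\|^2$ for all finite families
$(z_i)$. Suppose that $d(\theta,\theta')\le\sqrt n\,\|\theta-\theta'\|$.
Symmetrization gives $\me_\theta\|\bar Y_m-\theta\|^2\le4T_2^2M^2/m$, so
\eqref{eq.maurey} holds with $A=2T_2$. Therefore,
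\[
  \me\sup_{\theta\in\Theta}|X_\theta-X_0|
  \le KT_2\sqrt{n\log(l+1)\log(n+1)}\,M .
\]
\end{example}

\section{Conclusion}

Under the Euclidean contraction condition, the worst case is asymptotic to
$\sqrt{2n\log l}\,AM$. To first order, a nonlinear dependence on the parameter
thus costs no more than a union bound over the vertices of the $\ell_1$-ball.
Under the weaker sampling condition, an additional logarithmic factor is
unavoidable, but it is only the square root of the one produced by Dudley's
integral. We have not determined the exact constant under
\eqref{eq.contraction} when $\log l$ is proportional to $n$, nor the best
coefficient of the $\log\log$ term in \eqref{eq.upper}, nor the best constant
in Theorem~\ref{thm.sampling}.

\end{document}
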